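# Competitive Closeness Is Transitive

Claude

*Autonomous unpublished manuscript*

**Abstract**

Competitive closeness testing calls two distributions different when some symmetric test can tell that they are. We ask whether this notion behaves like a distance, and prove that it does. If $p$ and $r$ can be told apart with $n$ samples and error $\delta\le 1/4$, then every $q$ can be told apart from one of them with $O(n)$ samples and the same error. The constant is absolute. Consequently, a fixed negative power of the optimal sample complexity is a metric up to a factor of four. We also show that examining $d$ sequences together saves at most a factor polynomial in $d$ over examining them in pairs.

## 1. Introduction

A closeness test is usually asked to detect pairs of distributions that are far apart in a given metric. Acharya, Das, Jafarpour, Orlitsky and Pan [1] dispensed with the metric. They call a pair different if a test designed for that pair detects the difference from the joint pattern of the samples.

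We ask whether their definition still obeys a triangle inequality. If $p$ cannot be told from $q$, and $q$ cannot be told from $r$, can it be easy to tell $p$ from $r$? We show that it cannot, without any assumption on the distributions or the alphabet size.

### 1.1. Problem definition

Let $\mathcal A$ be a finite alphabet, and let $0<\delta\le1/4$. Logarithms are natural. The *joint pattern* of several sequences records which of their positions hold equal symbols. A test is *symmetric* if it depends only on the joint pattern.

Following [1], a pair $(p,q)$ is *$(n,\delta)$-different* if one symmetric test, given two independent i.i.d. sequences of length $n$, outputs `diff` under $(p,q)$ and `same` under every identical pair, each with error probability less than $\delta$. Let
$$n_\delta(p,q)=\min\{n:(p,q)\text{ is }(n,\delta)\text{-different}\}.$$
This is the benchmark against which competitive tests are measured. It is symmetric in $p,q$ and infinite when $p=q$. Otherwise it is finite, since the empirical $L_1$ distance depends only on the joint pattern. Our question is whether
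$$\min\{n_\delta(p,q),\,n_\delta(q,r)\}\le C\,n_\delta(p,r)\tag{1}$$
for an absolute constant $C$.

### 1.2. Two obstacles

The joint patterns of $(p,q)$ and $(q,r)$ do not show how the symbols of $p$ line up with those of $r$. Hence (1) is not an instance of the triangle inequality for total variation. In fact nothing of the kind holds at a fixed length.

**Example 1** Let $q$ be uniform on $k$ symbols. Let $v\in\{0,\pm1\}^k$ have $\lceil k^{0.05}\rceil$ entries of each sign, and put $p=(1+v)/k$ and $r=(1-v)/k$. For $n=\lceil0.808\,k\log k\rceil$, the best error probability for each of $(p,q)$ and $(q,r)$ tends to at least $1/2$. Yet $(p,r)$ is $(n,\exp(-n^{0.04}))$-different for large $k$. See Appendix C. □

Nor is (1) a general property of invariant tests. It fails for other groups of relabelings.

**Example 2** Let $W=\mathbb F_2^{2k}$ and $\mathcal A=W\times W$. Require tests to be invariant only under the maps $(x,y)\mapsto(gx,g^{-\top}y)$, with $g\in GL(W)$. Fix a subspace $V$ of dimension $k$, and let $p,q,r$ be uniform on $V\times W$, $W\times W$ and $W\times V^\perp$.

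With probability at least $1-2^{n-k}$, $n$ samples from $V$ are linearly independent. A random $g$ then maps them to a uniform independent tuple. The same holds for $V^\perp$ and $W$. Thus both $(p,q)$ and $(q,r)$ need $n\ge k$ for error below $1/4$.

For $(p,r)$, twenty samples $(x_l,y_l)$ and $(x_l',y_l')$ from each distribution suffice. Output `diff` if every $\langle x_l,y_l'\rangle$ is zero and at least three of the $\langle x_l',y_l\rangle$ are not. Under $(p,r)$ this has probability above $0.99$. Under an identical pair it has probability at most $1/8$, because the two samples can be exchanged for each $l$. □

### 1.3. Related work

Closeness testing in $L_1$ distance was studied by Batu et al. [5], and its optimal sample complexity was found by Chan et al. [8]. Valiant [17] gave general lower bounds for symmetric tests. Diakonikolas and Kane [9] and Lam-Weil et al. [14] obtained guarantees that adapt to the shape of the distributions, with separation still measured in $L_1$.

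The closest work is [1] and its sequel [2]. The latter gives a single test that uses $\tilde O(n^{3/2})$ samples where the best tailored test uses $n$, and shows that $\Omega(n^{7/6})$ samples are sometimes necessary. The performance of a universal test therefore cannot approximate $n_\delta$ well enough to prove (1). Profile distributions are permutation mixtures, and Han and Niles-Weed [12] compare such mixtures with product measures. Their bounds for Poisson counts grow with the range of the means, which here is unrestricted. We know of no earlier statement of (1), as a question or as a result.

Several ingredients of our proof have precedents. Convex acceptance regions are classical [6], and we use Prékopa's theorem [16] to estimate their probability. Lemma 3 is of reverse hypercontractive type [15], and is obtained by tensorizing Buzano's inequality [7]. Formula (3) is an analogue for affinity of Poisson information–estimation identities [3]. Observation 6 is the usual tensorization argument for comparing channels, as in [13]. Lemma 13 hides symbols in binomial noise, as is done in analyses of shuffled privacy [4, 10].

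### 1.4. Results and method

Our main result, Theorem 18, proves (1). Corollary 19 deduces that for an absolute $\gamma>0$ there is a metric $D_\delta$ with
$$\tfrac14\,n_\delta(p,q)^{-\gamma}\le D_\delta(p,q)\le n_\delta(p,q)^{-\gamma}.$$
Both follow from Theorem 17, which concerns $d$ sequences. It implies that if their joint pattern reveals at length $n$ that their distributions are not all equal, then two of the sequences reveal this at length $d^{O(1)}n$, with the same error probability.

The proof compares experiments and never computes $n_\delta$. Section 2 introduces error exponents. Section 3 assumes bounded probability ratios and ignores symbols seen once. It passes to Gaussian observations, where the inequality follows from convexity. Section 4 removes both restrictions, using invariance under all relabelings. Section 5 returns to sample complexity.

## 2. Error exponents of profiles

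A *source* is a vector $u\in[0,\infty)^{\mathcal A}$. A list $\mathbf u=(u_1,\dots,u_k)$ gives each symbol $i$ a count vector $X_i$ with coordinates $\mathrm{Poi}(u_s(i))$, all independent. We write $|x|$ for the sum of the coordinates of $x$. The *profile* is the multiset of nonzero $X_i$. The *trimmed profile* is the multiset of those with $|X_i|\ge2$.

The affinity $\rho(P,Q)=\int\sqrt{dP\,dQ}$ is jointly concave, multiplicative over products, and nondecreasing under data processing. Also, $P$ and $Q$ can be coupled to agree with probability at least $\rho^2/2$.

Let $B_t(\mathbf u,\mathbf v)$ be $-\log\rho$ for the profile laws of $t\mathbf u$ and $t\mathbf v$. Define $\tilde B_t$ in the same way for trimmed profiles. When $\mathbf v=(q,\dots,q)$ we write $B_t(\mathbf u\|q)$ and $\tilde B_t(\mathbf u\|q)$. Finally, let
$$J_t(p,q)=B_t\big((p,q)\,\|\,(p+q)/2\big).$$
Sources are not normalized, so results stated for $t=1$ apply at every scale.

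**Observation 1** *We have $\tilde B_t\le B_t$, and $B_{kt}\ge kB_t$ for positive integers $k$. Neither exponent increases when sources are dropped, merged, split or thinned in the same way in both lists.*

**Proof** A sample at scale $kt$ splits into $k$ independent samples at scale $t$. The rest is data processing, since none of the operations makes a singleton into a repeated symbol. □

For a set $E$ of nonzero count vectors, let $\mathbf u[E]$ be the expected number of symbols with $X_i\in E$.

**Lemma 2** *For every real function $\psi$ of count vectors with $\psi(0)=0$,*
$$2B_1(\mathbf u,\mathbf v)\ge-\sum_i\log\big(\mathbb E_{\mathbf u}e^{-\psi(X_i)}\,\mathbb E_{\mathbf v}e^{\psi(X_i)}\big).$$
*In particular,*
$$\big(\sqrt{\mathbf u[E]}-\sqrt{\mathbf v[E]}\big)^2\le2B_1(\mathbf u,\mathbf v).\tag{2}$$
*If $|x|\ge2$ on $E$, then (2) holds with $\tilde B_1$.*

**Proof** The sum $F=\sum_i\psi(X_i)$ depends only on the profile, so Cauchy–Schwarz gives $\rho^2\le\mathbb E_{\mathbf u}e^{-F}\,\mathbb E_{\mathbf v}e^F$. For $\psi=\theta1_E$, the resulting bound is at least $\mathbf u[E](1-e^{-\theta})-\mathbf v[E](e^\theta-1)$. Optimize over $\theta$. In the last case, $F$ depends only on the trimmed profile. □

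**Lemma 3** *Let $\xi,\eta$ be independent copies of a finite vector of independent Poisson variables. For all nonnegative $f,g$,*
$$\mathbb E\sqrt{\mathbb E[f(\xi+\eta)\mid\xi]\;\mathbb E[g(\xi+\eta)\mid\xi]}\ \ge\ \mathbb E\sqrt{f(\xi+\eta)}\;\mathbb E\sqrt{g(\xi+\eta)}.$$

**Proof** See Appendix A. □

**Corollary 4** *For all lists of the same length,*
$$B_t(\mathbf u,\mathbf w)\le B_{2t}(\mathbf u,\mathbf v)+B_{2t}(\mathbf v,\mathbf w),$$
*and likewise for $\tilde B$. Moreover, $B_t((p,q)\|q)\le2J_{4t}(p,q)$.*

**Proof** Draw count arrays $\xi,\eta$ from $t\mathbf v$. Let $f$ and $g$ be the profile likelihood ratios of $2t\mathbf u$ and $2t\mathbf w$ against $2t\mathbf v$, evaluated at $\xi+\eta$. By thinning, the probability of a profile $\varphi$ under $t\mathbf u$ is at least $\mathbb E[f;\ \xi\text{ has profile }\varphi]$. The same holds for $t\mathbf w$ and $g$. Cauchy–Schwarz within each profile and Lemma 3 give the first claim. The argument for trimmed profiles is identical.

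For the last claim, take $\mathbf v=(m,m)$ with $m=(p+q)/2$. Dropping one source and splitting the other shows that $B_{2t}((q,q)\|m)\le J_{4t}(p,q)$. □

This corollary links the lists $(p,q)$, $(q,q)$ and $(q,r)$, but does not reach $(p,r)$. That takes the next two sections.

## 3. Sources with bounded ratios

Fix an integer $d\ge2$ and put $R=2^{12}$. From now on, $C$ denotes a number that depends only on $d$, is at most a fixed power of $d$, and may change between occurrences.

We first show that a deviation from $q$ can be rescaled or reversed.

**Lemma 5** *Let $\mathbf v=(q,v_1,\dots,v_l)$ with every $v_j\le Rq$. Let $\mathbf u$ consist of at most $d$ sources, each of the form $q+c(v_j-q)$ for some $j$ and some $|c|\le R$. Then $\tilde B_1(\mathbf u\|q)\le\tilde B_C(\mathbf v\|q)$.*

**Proof** We begin with $B$ in place of $\tilde B$. Let $(w_s)$ be the concatenation of $\mathbf u$ and $\mathbf v$. Relabel the alphabet by a uniform permutation $\sigma$, and let $P,Q$ be the laws of the count array under $(t_sw_s)$ and $(t_sq)$. Both are uniform given the profile, so $\rho(P,Q)$ is the profile affinity.

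For an array $x$ and any source $w$, put
$$\hat w(i)=\mathbb E_P[w(\sigma i)\mid x],\qquad\check q(i)=\mathbb E_Q[q(\sigma i)\mid x].$$
Then $\sum_i\hat w(i)=|w|$ and $(x_{is}+1)P(x+e_{is})=t_sP(x)\hat w_s(i)$. The corresponding identities hold for $Q$. For positive multipliers, the logarithmic derivative of $\sqrt{P(x)Q(x)}$ in $t_s$ is $\sum_ix_{is}/t_s-(|w_s|+|q|)/2$. Summing over $x$ and shifting the index gives
$$\frac{\partial\rho}{\partial t_s}=-\frac12\sum_x\sqrt{P(x)Q(x)}\ \big\|\sqrt{\hat w_s}-\sqrt{\check q}\big\|_2^2.\tag{3}$$

If $u=q+c(v_j-q)$, then coordinatewise
$$\big|\sqrt{\hat u}-\sqrt{\hat q}\big|\le\frac{R|\hat v_j-\hat q|}{\sqrt{\hat q}}\le R(1+\sqrt R)\big|\sqrt{\hat v_j}-\sqrt{\hat q}\big|.$$
Where $\hat q=0$, both $\hat u$ and $\hat v_j$ vanish. Since $q$ belongs to $\mathbf v$, the squared norms in (3) summed over $\mathbf u$ are at most $C$ times those summed over $\mathbf v$. Give $\mathbf u$ the multiplier $1-\tau$ and $\mathbf v$ the multiplier $C\tau$. Then $\rho$ is nonincreasing on $0\le\tau\le1$, which proves the claim for $B$.

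Now add $m^3$ symbols of weight $m^{-2}$ to every source. The hypotheses are preserved. At any fixed scale $t$, no new symbol repeats with probability $1-O(1/m)$, and each source receives an independent $\mathrm{Poi}(tm)$ number of new occurrences. A fixed shift changes this law by $o(1)$ in total variation. The original singleton counts are therefore erased in the limit, and $B_t$ for the enlarged lists tends to $\tilde B_t$ for the original ones. □

We next define a Gaussian experiment for a source $w$ and a function $f:\mathcal A\to\mathbb R^d$. Symbol $i$ occurs $M_i\sim\mathrm{Poi}(w(i))$ times, and each occurrence carries an independent mark $N(f(i),I)$. We observe the counts and marks of the symbols with $M_i\ge2$, in random order and without their names. Let $G(w,f)$ be $-\log\rho$ between this experiment and the one with $f=0$.

The list of counts has the same law in both experiments. Conditional on that list, we can apply the following observation with the names as the hidden parameter.

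**Observation 6** *Let $Y_1,\dots,Y_m$ be independent under $Q$, and conditionally independent given a parameter $\theta$ under $P$. Replace the null law and the conditional laws of $Y_1$. If, for every prior on $\theta$, this does not increase the affinity of the two marginals of $Y_1$, then it does not increase $\rho(P,Q)$.*

**Proof** The total affinity is an integral over the other coordinates. The integrand is the geometric mean of their two densities, times the affinity of $Y_1$ under the posterior of $\theta$. □

**Lemma 7** *Let $h=(h_1,\dots,h_d):\mathcal A\to[-1,1]^d$ and $0<\epsilon\le1/d$. Then*

*(a) $\tilde B_1\big((w,\,w(1\pm h_1),\dots,w(1\pm h_d))\,\|\,w\big)\le G(16w/\epsilon^2,\epsilon h)$, where both signs occur in the list;*

*(b) $G(w,h_je_j/8)\le\tilde B_1\big((w(1+h_j),w(1-h_j))\,\|\,w\big)$ for every $j$.*

**Proof** (a) Put $s=16/\epsilon^2\ge2d+1$. Give each occurrence from $sw$ the tag $(j,\pm)$ with probability $(1\pm h_j)/s$, and a blank tag otherwise. This generates the list in (a), with its first source enlarged to $(s-2d)w$.

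Under any prior with $\mathbb Eh=\bar h$, one tag has
$$1-\rho=\frac1{2s}\sum_{j,\pm}\Big(\sqrt{1\pm\bar h_j}-1\Big)^2\le\|\bar h\|_2^2/s.$$
For one Gaussian mark, let $y$ be its component along $\bar h$. Cauchy–Schwarz gives
$$\epsilon^2\|\bar h\|_2^2=\Big(\int y\,d(P-Q)\Big)^2\le4(1-\rho)\int y^2\,d(P+Q)\le12(1-\rho).$$
Observation 6 therefore lets us replace the tags by marks one at a time.

(b) Divide the occurrences of each repeated symbol into blocks of size $b\in\{2,3\}$. For any prior put $m=\max(|\mathbb Eh_j|,\mathbb Eh_j^2)$. A block of Gaussian marks has
$$2(1-\rho)\le\chi^2=\sum_{k\ge1}\frac{(b/64)^k}{k!}(\mathbb Eh_j^k)^2\le m^2/4.$$
Compare it with a block of conditionally independent signs of mean $h_j$. The first sign and the product of the first two show that its total variation distance from uniform is at least $m/2$. Hence it has $1-\rho\ge m^2/8$.

Replace every block by signs. The resulting experiment is equivalent to the trimmed profile of $(w(1+h_j)/2,\,w(1-h_j)/2)$. □

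The next lemma is the step that combines different directions.

**Lemma 8** *For all $w,f_1,f_2$,*
$$1+G\big(w,(f_1+f_2)/2\big)\le20\big(1+G(2w,f_1)+G(2w,f_2)\big).$$

**Proof** Let $L=1+G(2w,f_1)+G(2w,f_2)$ and $f=(f_1+f_2)/2$. Let $\ell$ be the likelihood ratio of the experiment $(w,f)$, and put $\mathcal K=\{\ell\le e^{20L}\}$. The null probability of $\mathcal K^c$ is at most $e^{-20L}$.

Fix the labeled counts $\xi$ from $w$. As a function of the marks, $\ell$ is a positive combination of exponentials of linear functions. Hence $\mathcal K$ is convex in the marks. Let $\beta,\beta_1,\beta_2$ be its probabilities given $\xi$ when the means are $f,f_1,f_2$. The Gaussian measure of a translate of a convex set is log-concave in the translation [16], so $\beta\ge\sqrt{\beta_1\beta_2}$.

We must show that $\beta_1$ and $\beta_2$ can be large for the same $\xi$. Let $P_1,P_2,Q$ be the laws with source $2w$ and means $f_1,f_2,0$. Put $A_j=\{dP_j/dQ\le4e^{2L}\}$. Then
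$$e^{-L}\le\rho(P_j,Q)\le\sqrt{P_j(A_j)}+e^{-L}/2,$$
so $P_j(A_j)\ge e^{-2L}/4$. Let $a_j=P_j(A_j\mid M)$, where $M$ is the vector of labeled counts.

Obtain the smaller experiment by keeping each occurrence with probability $1/2$. Then
$$\mathbb E[a_j\mid\xi]\le\beta_j+r_j,\qquad r_j=P_j(A_j\cap\mathcal K^c\mid\xi).$$
The definition of $A_j$ gives $\mathbb Er_j\le4e^{2L}e^{-20L}$. Since $0\le a_j\le1$, Lemma 3 yields
$$\frac{e^{-4L}}{16}\le\mathbb E\sqrt{a_1}\,\mathbb E\sqrt{a_2}\le\mathbb E\sqrt{\beta_1\beta_2+r_1+r_2}\le\mathbb E\beta+4e^{-9L}.$$
Thus $\mathbb E\beta\ge e^{-4L}/32$. Finally, $e^{-G(w,f)}=\mathbb E_f\,\ell^{-1/2}\ge e^{-10L}\,\mathbb E\beta$, so $G(w,f)\le14L+\log32$. □

**Corollary 9** *If $\mathbf p=(p_1,\dots,p_d)$ and every $p_j\le Rq$, then*
$$\tilde B_1(\mathbf p\|q)\le C\Big(1+\max_j\tilde B_C((p_j,q)\|q)\Big).$$

**Proof** Put $h_j=(p_j-q)/(Rq)$, with $0/0=0$. Let $D$ be the power of two in $[d,2d)$. Lemmas 5 and 7(a) give $\tilde B_1(\mathbf p\|q)\le G(Cq,h/(8D))$.

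The function $h/(8D)$ is the average of the $d$ functions $h_je_j/8$ and $D-d$ zeros. Applying Lemma 8 in $\log_2D$ rounds gives the bound $C(1+\max_jG(Cq,h_je_j/8))$. Now apply Lemma 7(b), followed by Lemma 5 with $\mathbf v=(q,p_j)$. □

## 4. Arbitrary sources

Fix sources $q,p_1,\dots,p_d$. Call $i$ *balanced* if $q(i)/R\le p_j(i)\le Rq(i)$ for every $j$. Let $\mathcal U$ be the set of other symbols, and let a prime on a source denote deletion of $\mathcal U$. Scaling all the sources leaves $\mathcal U$ unchanged. We will show that if no pair $(p_j,q)$ exposes these symbols, then the balanced symbols mask them in every list.

Put $\lambda_i=d\max(q(i),p_1(i),\dots,p_d(i))$. Partition $\mathcal U$ into sets $\mathcal U_j$ such that, for $i\in\mathcal U_j$, the weights $p_j(i)$ and $q(i)$ differ by a factor greater than $R$, and
$$p_j(i)+q(i)\ge\lambda_i/(dR).\tag{4}$$
If $q(i)\ge\lambda_i/(dR)$, any index that violates balance will do. Otherwise take the index with the largest $p_j(i)$. Balanced symbols satisfy (4) for every $j$.

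Let $S=d^c$ for a sufficiently large absolute integer $c$, and put
$$T=dRS,\qquad\epsilon^2=128\sqrt T/S,\qquad L=1+\max_jJ_T(p_j,q).$$
The choice of $c$ makes $\epsilon$ smaller than any prescribed power of $1/d$.

**Lemma 10** *Fix $j$ and let $M_i\sim\mathrm{Poi}(T(p_j(i)+q(i)))$. If $\theta(0)=\theta(1)=0$ and $0\le\theta(M)\le M/32$, then*
$$\sum_{i\in\mathcal U_j}-\log\mathbb Ee^{-\theta(M_i)/5}\le2L+\sum_{i\in\mathcal A}\mathbb E\big[\theta(M_i)^2e^{-M_i/32}\big].$$

**Proof** Consider a symbol with total count $M\ge2$ in the list $T(p_j,q)$. Let $A$ be the event that one of its two counts is below $M/4$. Given $M$, let $\pi$ be the probability of $A$, and let $\alpha$ be its probability under an even binomial split. Appendix B verifies that
$$\alpha\le\pi,\qquad\alpha\le\min(1/2,e^{-M/16}),\qquad1-\pi\le4^{-M}\ \text{ on }\mathcal U_j.\tag{5}$$

Write $\theta=\theta(M)$ and take $\psi=\theta1_A-\log(1+\alpha(e^\theta-1))$, with $\psi=0$ for $M\le1$. Under the null, $\mathbb E[e^\psi\mid M]=1$. Under the alternative,
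$$\mathbb E[e^{-\psi}\mid M]=e^{-\theta}\big(1+\alpha(e^\theta-1)\big)\big(1+(1-\pi)(e^\theta-1)\big).$$
Since $\pi\ge\alpha$, this is at most $1+\alpha(e^\theta+e^{-\theta}-2)\le1+\theta^2e^{-M/32}$ for every symbol. On $\mathcal U_j$ we have $\alpha e^\theta\le2^{-1/2}$ and $(1-\pi)e^\theta\le0.07$, so it is at most $e^{-\theta/5}$. Apply Lemma 2. □

For $\mu\ge2$, define
$$\nu_\mu=\sum_{i\in\mathcal U}\Pr(\mathrm{Poi}(\lambda_i)\ge\mu),\qquad b_\mu=\sum_{i\notin\mathcal U}e^{-2\lambda_i}\frac{\lambda_i^\mu}{\mu!}.$$
The first quantity measures the symbols to be masked, and the second measures those available to mask them.

**Lemma 11** *Let $\mu^*$ be the least $\mu\ge2$ with $b_\mu\le\epsilon^{-2\mu}L$. Then*

*(a) $\nu_\mu\le400d\,\epsilon^\mu\sqrt{Lb_\mu}$ for $2\le\mu<\mu^*$;*

*(b) $\prod_{i\in\mathcal U}\Pr(\mathrm{Poi}(\lambda_i)<\mu^*)\ge e^{-803dL}$.*

**Proof** Fix $j$, and put $F_\mu=\sum_i\mathbb E[e^{-M_i/64};M_i\ge\mu]$. With $z=e^{-1/64}$ and $a=p_j(i)+q(i)\le\lambda_i$, the $i$th term is at most
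$$\mathbb E\Big[z^{M_i}\binom{M_i}\mu\Big]\le T^\mu e^{-(1-z)Ta}\frac{a^\mu}{\mu!}.$$
For balanced $i$, (4) gives $(1-z)Ta\ge2\lambda_i$. For other $i$, use $e^{-a}a^\mu/\mu!\le\Pr(\mathrm{Poi}(\lambda_i)\ge\mu)$. Hence
$$F_\mu\le T^\mu(b_\mu+\nu_\mu).\tag{6}$$

For $k\ge\mu$, let $N_k=\sum_{i\in\mathcal U_j}\Pr(M_i\ge k)$. Lemma 10 with $\theta(M)=\theta1_{M\ge k}$ and $0<\theta\le1/16$ gives
$$\theta N_k/6\le2L+\theta^2e^{-k/64}F_\mu.$$
Choosing $1/\theta=16+e^{-k/128}\sqrt{F_\mu/L}$, we get
$$N_k\le192L+18e^{-k/128}\sqrt{LF_\mu}.$$

Let $\kappa$ be the time of the $\mu$th success in independent trials with success probability $1/S$. Then $\mathbb Ee^{-\kappa/128}\le(128/S)^\mu$. For $i\in\mathcal U_j$, thinning and (4) give
$$\Pr(\mathrm{Poi}(\lambda_i)\ge\mu)=\Pr(\mathrm{Poi}(S\lambda_i)\ge\kappa)\le\Pr(M_i\ge\kappa).$$
Average the bound on $N_\kappa$, use (6), and sum over $j$:
$$\nu_\mu\le192dL+18d\,\epsilon^{2\mu}\sqrt{L(b_\mu+\nu_\mu)}.$$
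Since $18d\epsilon^2\le1$ and $\sqrt{L\nu_\mu}\le(L+\nu_\mu)/2$, it follows that
$$\nu_\mu\le400d\max\big(L,\ \epsilon^\mu\sqrt{Lb_\mu}\big).$$
This proves (a), and shows that $\nu_{\mu^*}\le400dL$.

For (b), first consider the symbols with $\lambda_i\le\mu^*/2$. Each has $\Pr(\mathrm{Poi}(\lambda_i)\ge\mu^*)\le1/2$, so together they contribute a factor of at least $e^{-2\nu_{\mu^*}}$.

For the others, apply Lemma 10 with $\theta(M)=(M/32)1_{M\ge k}$ and $k=S\mu^*/4$. Since $(M/32)^2e^{-M/128}\le9$, the sum on its right side is at most
$$9e^{-k/128}F_{\mu^*}\le9\big(Te^{-S/512}\big)^{\mu^*}\big(\epsilon^{-2\mu^*}+400d\big)L\le L.$$
If $i\in\mathcal U_j$ and $\lambda_i>\mu^*/2\ge1$, then $\Lambda=\mathbb EM_i\ge S\lambda_i\ge2k$. Splitting at $M_i=\Lambda/2$ gives
$$\mathbb Ee^{-\theta(M_i)/5}\le e^{-\Lambda/8}+e^{-\Lambda/320}\le e^{-\lambda_i}.$$
These $\lambda_i$ therefore sum to at most $3L$ for each $j$. Each contributes at least $e^{-\lambda_i}$ to the product in (b). □

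Write $\mathrm{Bin}(N)$ for the binomial law with success probability $1/2$.

**Observation 12** *For $N\ge1$ and $0\le v\le N$, we have $\rho(\mathrm{Bin}(N),v+\mathrm{Bin}(N))\ge e^{-v^2/N}$. For all $N,N'\ge0$, we have $\rho(\mathrm{Bin}(N),\mathrm{Bin}(N'))\ge e^{-9(\sqrt N-\sqrt{N'})^2}$.*

**Proof** See Appendix B. □

**Lemma 13** *Let $\mathbf u$ be a list of at most $d$ sources from $q,p_1,\dots,p_d$, with repetitions allowed. Then $\tilde B_1(\mathbf u,\mathbf u')\le CL$.*

**Proof** Symbol $i$ has total mean at most $\lambda_i$. By Lemma 11(b), with probability at least $e^{-803dL}$ every symbol of $\mathcal U$ has total count below $\mu^*$. Conditioning on this event makes each total count stochastically smaller. Let $v_x$ be the number of symbols of $\mathcal U$ with count vector $x$. Markov's inequality at each level shows that, with conditional probability at least $1/2$,
$$v_x\le2^\mu\nu_\mu\qquad\text{whenever }2\le|x|=\mu<\mu^*.$$

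Let $P_i$ be the count law of a balanced symbol. We can write
$$P_i=\sum_{x\ne0}P_i(0)P_i(x)\,\mathrm{Unif}\{0,x\}+\text{a nonnegative remainder}.$$
Choose the component of this mixture for each symbol, and let $N_x$ count the choices of $\mathrm{Unif}\{0,x\}$. Put $K=dR^2$. Every source gives a balanced symbol weight at least $\lambda_i/K$. For $2\le|x|=\mu<\mu^*$, we therefore have
$$g_x:=\mathbb EN_x\ge K^{-\mu}b_\mu\ge(K\epsilon^2)^{-\mu}L.$$
There are at most $d^\mu$ vectors at level $\mu$. By Chebyshev's inequality, all these $N_x$ are at least $g_x/2$, except with probability at most $4\sum_{\mu\ge2}(dK\epsilon^2)^\mu\le1/2$.

On the events above, Lemma 11(a) gives
$$v_x\le400d\,(2\epsilon\sqrt K)^\mu\sqrt{Lg_x}\le(2d)^{-\mu}\sqrt{Lg_x}.$$
Hence $v_x\le N_x$, and the sum of $v_x^2/N_x$ over these vectors is at most $L$.

Condition on the counts of $\mathcal U$, the chosen components, and the outcomes of the remainders. In the trimmed profile of $\mathbf u'$, the multiplicity of each $x$ is a constant plus an independent $\mathrm{Bin}(N_x)$. In that of $\mathbf u$, it is shifted by $v_x$. Observation 12 bounds the conditional affinity below by $e^{-L}$. By concavity, the full affinity is at least $\frac14e^{-803dL-L}$. □

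It remains to restore the symbols seen once.

**Lemma 14** *Let $H=1+\tilde B_d(\mathbf p\|q)+\max_jB_d((p_j)\|q)$. Then $B_{1/2}(\mathbf p\|q)\le CH$.*

**Proof** Let $m_j$ and $m$ be the expected numbers of symbols with count vector $e_j$ under $\mathbf p$ and under $(q,\dots,q)$. For one symbol, let $X$ be its count from source $j$, and let $Z$ be its total count from the others. Let $Y$ be its count from $d-1$ additional copies of source $j$. Then
$$1_{X=1,Z=0}=1_{X=1,Y=0}-1_{X=1,Y=0,Z\ge1}+1_{X=1,Y\ge1,Z=0}.$$
The first event on the right involves only source $j$. The other two involve only repeated symbols. Under the null, each holds for at most $m$ symbols in expectation. Three applications of (2) give $|m_j-m|\le9\sqrt{Hm}+6H$, and hence $|\sqrt{m_j}-\sqrt m|\le15\sqrt H$.

Couple the two profiles at scale $1$ so that their trimmed parts agree with probability at least $e^{-2H}/2$. Each of their $2d$ singleton counts $N$ is a sum of independent indicators. The Chernoff bound gives
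$$\Pr\big(|\sqrt N-\sqrt{\mathbb EN}|>y\big)\le2e^{-y^2}.$$
Take $y^2=2H+\log(16d)$. With probability at least $e^{-2H}/4$, the trimmed parts agree and all corresponding singleton counts satisfy $|\sqrt{N_j}-\sqrt{N_j'}|\le C\sqrt H$.

Now thin both profiles by $1/2$. On this event, the results are images under a common channel of $(\mathrm{Bin}(N_j))_j$ and $(\mathrm{Bin}(N_j'))_j$. Observation 12 and concavity finish the proof. □

**Theorem 15** *For all sources $q,p_1,\dots,p_d$ and all $t>0$,*
$$B_t(\mathbf p\|q)\le C\Big(1+\max_jJ_{Ct}(p_j,q)\Big).$$

**Proof** Corollary 4 gives, for all $t,s>0$,
$$\begin{aligned}
\tilde B_t(\mathbf p\|q)&\le\tilde B_{4t}(\mathbf p,\mathbf p')+\tilde B_{4t}(\mathbf p'\|q')+\tilde B_{4t}((q',\dots,q')\|q),\\
\tilde B_s((p_j',q')\|q')&\le\tilde B_{4s}((p_j',q'),(p_j,q))+\tilde B_{4s}((p_j,q)\|q)+\tilde B_{4s}((q,q)\|q').
\end{aligned}$$
Lemma 13, applied to rescaled sources, bounds the first and last terms on both right sides. Corollary 9 bounds the middle term of the first line by $C$ times one plus the largest left side of the second line, with $s=Ct$. The middle term of the second line is at most $2J_{16s}(p_j,q)$.

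This proves the theorem with $\tilde B_t$ on the left. Since also $B_s((p_j)\|q)\le2J_{4s}(p_j,q)$, Lemma 14 gives it for $B_t$. □

## 5. Sample complexity

In this section all sources are probability distributions.

**Lemma 16** *(a) Suppose that a symmetric test on length-$n$ sequences distinguishes $\mathbf p$ from $(q,\dots,q)$ with both errors below $\delta$, and that $n\ge\log(1/\delta)$. Then $B_{8dn}(\mathbf p\|q)\ge\frac1{20}\log(1/\delta)$.*

*(b) The pair $(p,q)$ is $(n,\delta)$-different whenever*
$$\delta>2e^{-2J_t(p,q)/3}+4\Pr(\mathrm{Poi}(t)>n).$$
*In particular, $J_t(p,q)\ge4\log(1/\delta)$ implies $n_\delta(p,q)\le\lceil8t\rceil$.*

**Proof** (a) Joint patterns with the same profile are equally likely, so the test can be simulated from the profile. The Poisson lengths have the same law under both hypotheses. One of them is below $n$ with probability at most $d2^ne^{-4dn}\le\delta^4$. Conditioning on the lengths gives
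$$\rho\le2\sqrt{\delta(1-\delta)}+\delta^4\le\delta^{1/20}.$$

(b) Let $\ell$ be the profile likelihood ratio defining $J=J_t(p,q)$, set to zero on profiles that the null cannot produce. The multiset of total counts has the same law under $(p,q)$ and under their midpoint. Given this multiset, all identical pairs induce the same profile law. Hence $\mathbb E\ell\le1$ under every identical pair.

Output `diff` when $\ell>e^{2J/3}$. The error under any identical pair is at most $e^{-2J/3}$. The error under $(p,q)$ is at most $e^{J/3}e^{-J}$. Run this test on Poisson-length prefixes of the given sequences, and then take its more likely output for each joint pattern. This last step at most doubles the errors, which proves the first claim.

The empty profile shows that $J\le2t$. If $J\ge4\log(1/\delta)$, then $\Pr(\mathrm{Poi}(t)>8t)\le e^{-6t}\le\delta^{12}$, and $2\delta^{8/3}+4\delta^{12}<\delta$. □

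**Theorem 17** *There is an absolute constant $c$ such that the following holds for all $d\ge2$ and $0<\delta\le1/4$. If a symmetric test on length-$n$ sequences distinguishes $(p_1,\dots,p_d)$ from $(q,\dots,q)$ with both errors below $\delta$, then*
$$\min_jn_\delta(p_j,q)\le d^c\big(n+\log(1/\delta)\big).$$
*If the test has error below $\delta$ on every identical tuple, then $\min_jn_\delta(p_j,q)\le d^cn$ for every $q$.*

**Proof** Let $m=\lceil n+\log(1/\delta)\rceil$. For every positive integer $k$, Lemma 16(a), Observation 1 and Theorem 15 give
$$\frac k{20}\log\frac1\delta\le B_{8dkm}(\mathbf p\|q)\le C\Big(1+\max_jJ_{8Cdkm}(p_j,q)\Big).$$
With $k=\lceil100C\rceil$, the maximum is at least $4\log(1/\delta)$. Apply Lemma 16(b).

For the second claim, let $\bar p$ be the average of the $p_j$. Since $p_j\le d\bar p$, comparing the probabilities of `diff` under $\mathbf p$ and $(\bar p,\dots,\bar p)$ gives $1-\delta\le d^{dn}\delta$. Thus $\log(1/\delta)\le d^2n$, and it suffices to enlarge $c$. □

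Taking $q=p_1$ gives the reduction to pairs described in Section 1.4. Taking $d=2$ answers our question.

**Theorem 18** *There is an absolute constant $C_0\ge2$ such that, for every finite alphabet, all distributions $p,q,r$ on it, and all $0<\delta\le1/4$,*
$$\min\{n_\delta(p,q),\,n_\delta(q,r)\}\le C_0\,n_\delta(p,r).$$
□

**Corollary 19** *Let $\gamma=1/\log_2C_0$. For every finite alphabet and every $0<\delta\le1/4$, there is a metric $D_\delta$ on distributions with $\frac14n_\delta^{-\gamma}\le D_\delta\le n_\delta^{-\gamma}$.*

**Proof** The function $F=n_\delta^{-\gamma}$ is symmetric, vanishes exactly on the diagonal, and satisfies $F(p,r)\le2\max(F(p,q),F(q,r))$. Frink's lemma [11] states that, for any such $F$, the infimum of its sums along finite chains is a metric between $F/4$ and $F$. □

## 6. Related and open problems

We have not optimized the constants, and the resulting $\gamma$ is small. On a binary alphabet with fixed $\delta$, nearby interior distributions at distance $\epsilon$ have $n_\delta$ of order $\epsilon^{-2}$. No exponent above $1/2$ is therefore possible. Is $n_\delta^{-1/2}$ itself within an absolute factor of a metric?

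The factor in Theorem 17 must grow at least linearly in $d$, as one sees on a binary alphabet by taking $p_1=\dots=p_d$ and pooling the sequences. We do not know its true order.

Finally, $D_\delta$ is defined through chains of distributions. An explicit equivalent metric would describe the $(n,\delta)$-different pairs, a problem raised in [1].

## Appendix A. Proof of Lemma 3

For square-integrable $U,V$, Buzano's inequality [7] states that
$$\tfrac12\mathbb E[UV]+\tfrac12\sqrt{\mathbb EU^2\,\mathbb EV^2}\ge\mathbb EU\,\mathbb EV.$$
It is Cauchy–Schwarz applied to $2\mathbb EU-U$ and $V$.

Let $Z_1,\dots,Z_N$ be independent, let $u,v$ be bounded nonnegative functions of them, and let $I$ be a uniform random subset of $\{1,\dots,N\}$. We claim that
$$\mathbb E\sqrt{\mathbb E[u^2\mid Z_I]\,\mathbb E[v^2\mid Z_I]}\ge\mathbb Eu\,\mathbb Ev.\tag{7}$$
This is trivial for $N=0$. For the induction step, fix $I'=I\setminus\{N\}$ and $Z_{I'}$. Put $U=\sqrt{\mathbb E[u^2\mid Z_{I'},Z_N]}$, and define $V$ likewise. Average the square root in (7) over $Z_N$ and over whether $N\in I$. By Buzano's inequality the result is at least $\mathbb E_{Z_N}U\,\mathbb E_{Z_N}V$. Minkowski's inequality gives
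$$\mathbb E_{Z_N}U\ge\sqrt{\mathbb E[(\mathbb E_{Z_N}u)^2\mid Z_{I'}]}.$$
The induction hypothesis for $\mathbb E_{Z_N}u$ and $\mathbb E_{Z_N}v$ proves (7).

By monotone convergence we may assume that $f,g$ are bounded. Let $w=\mathbb E\xi$. Let $\Gamma(\tau)$ be the left side of Lemma 3 when $\xi,\eta$ instead have means $2\tau w$ and $2(1-\tau)w$. This function is bounded and continuous. Apply (7) with $Z_l\sim\mathrm{Poi}(2w/N)$, $u^2=f(\sum Z_l)$ and $v^2=g(\sum Z_l)$. Its left side is $\mathbb E\,\Gamma(|I|/N)$, which tends to $\Gamma(1/2)$. □

## Appendix B. Binomial estimates

**Proof of (5)** Put $k=\lceil M/4\rceil$. If the split has success probability $a$, then $1-\pi=\Pr(k\le\mathrm{Bin}(M,a)\le M-k)$. Its derivative is a positive multiple of
$$a^{k-1}(1-a)^{M-k}-a^{M-k}(1-a)^{k-1}.$$
It is therefore largest at $a=1/2$, and $\pi\ge\alpha$.

For $M=2,\dots,7$, the values of $\alpha$ are $\frac12,\frac14,\frac18,\frac38,\frac7{32},\frac18$. For $M\ge8$, Chebyshev's inequality gives $\alpha\le4/M\le1/2$. Hoeffding's inequality gives $\alpha\le2e^{-M/8}$, and the geometric mean of the last two bounds is $e^{-M/16}$.

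On $\mathcal U_j$, one source has splitting probability below $1/R$. Hence $1-\pi\le2^MR^{-M/4}=4^{-M}$. □

**Proof of Observation 12** Let $P_N$ be the mass function of $\mathrm{Bin}(N)$. For $0\le j\le N-v$ and $j'=N-v-j$, the AM–GM inequality gives
$$\frac{P_N(j)P_N(j+v)}{P_{N-v}(j)^2}=\prod_{l=1}^v\frac{(N-v+l)^2}{4(j+l)(j'+l)}\ge\prod_{l=1}^v\Big(\frac{N-v+l}{N-v+2l}\Big)^2\ge(1+v/N)^{-2v}.$$
Take square roots and sum against $P_{N-v}$ to get the first claim.

For the second, assume $N<N'$. If $N'\le2N$, then $\mathrm{Bin}(N')$ is a mixture of shifts of $\mathrm{Bin}(N)$ by at most $N'-N$. Thus
$$-\log\rho\le(N'-N)^2/N\le6(\sqrt{N'}-\sqrt N)^2.$$
Otherwise, the outcome zero gives $-\log\rho\le N'\log2\le9(\sqrt{N'}-\sqrt N)^2$. □

## Appendix C. Verification of Example 1

Put $m=\lceil k^{0.05}\rceil$, $\lambda=0.8\log k$ and $t=k\lambda$, so that $n=\lceil1.01t\rceil$.

Relabel $p$ by a uniform permutation, and compare its length-$n$ sample with a sample from $q$. Let $H$ be the size of the intersection of two independent uniform $2m$-subsets of the alphabet. Since $\mathbb E\binom Hj\le(4m^2/k)^j/j!$,
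$$1+\chi^2=\mathbb E_\sigma\big(1+\langle v,\sigma v\rangle/k\big)^n\le\mathbb Ee^{nH/k}\le\exp\big(4m^2e^{n/k}/k\big)\longrightarrow1.$$
Every symmetric test therefore has error at least $1/2-o(1)$ on $(p,q)$ or on $(q,q)$. The same holds with $r$ in place of $p$.

The midpoint of $p$ and $r$ is $q$. Let $E=\{(x,0):x\ge2\lambda\}$. For large $k$, the expected number of count vectors in $E$ under $t(p,r)$ is at least $m/3$. Under $t(q,q)$ it is at most $ke^{-\lambda}(e/4)^\lambda=o(1)$. By (2), $J_t(p,r)\ge m/7$. Since $\Pr(\mathrm{Poi}(t)>n)=e^{-\Omega(t)}$, Lemma 16(b) gives error below $\exp(-n^{0.04})$. □
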